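\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\remarkhead}{\noindent\textbf{Remark.} }

\title{A Short Proof of the Zeroth-Order Hessian Error Bound:\\ A Pairwise Difference Lens}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zeroth-Order (ZO) Hessian estimators recover curvature from noisy function values. The central guarantee for the ZoVH estimator of Qiu, Hong, Xu and Shu is a bias-variance bound on its mean squared Frobenius error. We give a short, elementary proof of this bound. Written in terms of differences between queries, the estimator is an average of means of independent matrices, so its expectation is immediate and its variance reduces to one Gaussian integral. With independent evaluation noise, we obtain the bound for every dimension, batch size and smoothing radius, for both the averaged and the population baseline, and with a smaller constant. When all queries share one noise sample, the bound is false in general. For that model, the same argument gives the optimal correction to the noise term for the population baseline. For the averaged baseline, it determines up to an absolute constant the batch sizes for which the original bound survives.
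\end{abstract}

\section{Introduction}
\label{sec:intro}

Curvature-aware derivative-free methods need the Hessian of an objective $F(\theta)\triangleq\E_\xi[f(\theta;\xi)]$ of which only noisy values can be observed. A standard approach queries $f$ along Gaussian directions and applies Stein's identity \citep{bg,zhu}. The ZoVH estimator of \citet{zovh} subtracts a baseline from the observed values, which leaves a weighted sum of rank-one matrices. Earlier work is reviewed in Appx.~\ref{appx:related}.

The main quantitative theorem of \citet{zovh} is their Bias-Variance Decomposition (their Thm.~4.8), restated in \eqref{eq:target} below. Their inverse Hessian and convergence analyses are built on it. Its proof combines an unbiasedness theorem, a lemma on weighted moments and a variance lemma. That argument switches between two baselines and omits cross terms that do not vanish (Appx.~\ref{appx:discussion}).

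The \textbf{first} contribution of this paper is a shorter route that avoids the cross terms. We write the noiseless estimator as an average over pairs of queries and group these into disjoint pairs, a device due to \citet{h63}. This gives the mean and the variance bound together (Sec.~\ref{sec:pairs}). For independent noise, \eqref{eq:target} follows for both baselines with no restriction on the parameters (Thm.~\ref{thm:main}).

The \textbf{second} contribution concerns shared noise, where \eqref{eq:target} cannot be proved as it stands because it has counterexamples. We derive the bounds that do hold (Thm.~\ref{thm:shared}) and show that their departures from \eqref{eq:target} are necessary (Prop.~\ref{prop:counter}).

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Problem Setup.}
Fix a point $\theta\in\R^d$, a radius $\mu>0$ and a batch size $K\ge2$. Let $u,v,u_1,\dots,u_K$ be independent $\mathcal N(0,I_d)$ vectors, independent of the noise, and put $F_\mu(\theta)\triangleq\E[F(\theta+\mu u)]$. The hypotheses are exactly those of \citet{zovh}.

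\begin{assumption}[Lipschitz Continuity]\label{as:lip}
For every $\xi$, the maps $f(\cdot;\xi)$, $\nabla f(\cdot;\xi)$ and $\nabla^2f(\cdot;\xi)$ are Lipschitz with constants $L_0$, $L_1$ and $L_2$, the last in Frobenius norm.
\end{assumption}

\begin{assumption}[Bounded Variance]\label{as:var}
For every $x\in\R^d$, $\E_\xi|f(x;\xi)-F(x)|^2\le\sigma_\xi^2$.
\end{assumption}

\paragraph{ZO Hessian Estimator.}
The theorem in question concerns Gaussian sampling without query reuse. Given $y_k\triangleq f(\theta+\mu u_k;\xi_k)$, the estimator and its error are
\begin{equation}\label{eq:est}
\widehat H\triangleq\frac1{K-1}\sum_{k=1}^K\frac{y_k-b}{\mu^2}\,u_ku_k^\top,
\qquad
\MSE\triangleq\E\norm{\widehat H-\nabla^2F(\theta)}_F^2 .
\end{equation}

\paragraph{Target Bound.}
Thm.~4.8 of \citet{zovh} asserts that
\begin{equation}\label{eq:target}
\MSE\le\frac{Kd(d+2)V}{(K-1)^2\mu^4}+L_2^2\mu^2d,
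\qquad V\triangleq\sigma_\xi^2+4(d+2)L_0^2\mu^2 .
\end{equation}
The baseline and the noise can each be read in two ways, and we treat all four combinations.
\begin{itemize}
\item \emph{Baseline.} Their theorem names the \emph{population baseline} $b=F_\mu(\theta)$. Their definition of the estimator uses the \emph{averaged baseline} $b=\frac1K\sum_ky_k$.
\item \emph{Noise.} Their variance computation treats the $K$ summands as independent. This corresponds to \emph{independent noise}, where the $\xi_k$ are i.i.d.\ copies of $\xi$. Their notation and algorithm use \emph{shared noise}, where $\xi_1=\dots=\xi_K=\xi$.
\end{itemize}

\paragraph{Notations.}
We write $P_k\triangleq u_ku_k^\top$, so that $\langle P_j,P_k\rangle_F=(u_j^\top u_k)^2\ge0$ and $\norm{P_k}_F^2=\norm{u_k}^4$. For a random matrix $X$, we set $\Var(X)\triangleq\E\norm{X-\E X}_F^2$.

\section{The Pairwise Difference Perspective}
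\label{sec:pairs}

A Lipschitz assumption controls differences of function values, so it is natural to express the estimator through differences alone. For scalars $g_1,\dots,g_K$ with mean $\bar g$,
\begin{equation}\label{eq:pairs}
\frac1{K-1}\sum_k(g_k-\bar g)P_k=\binom K2^{-1}\sum_{j<k}Z_{jk},
\qquad Z_{jk}\triangleq\tfrac12(g_j-g_k)(P_j-P_k).
\end{equation}
Indeed, after multiplication by $K(K-1)$, both sides equal $K\sum_kg_kP_k-(\sum_jg_j)(\sum_kP_k)$. This identity leads to the only lemma we need.

\begin{lemma}[Noiseless Estimator]\label{lem:pairs}
Let $g:\R^d\to\R$ be $\ell$-Lipschitz, and define
\[
G\triangleq\frac1{K-1}\sum_k\bigl(g(u_k)-c\bigr)P_k,
\qquad C\triangleq\E\bigl[(g(u)-\E g(u))\,uu^\top\bigr].
\]
\begin{itemize}
\item[(I)] If $c=\frac1K\sum_kg(u_k)$, then $\E G=C$ and $\Var(G)\le 2d(d+2)^2\ell^2/(K-1)$.
\item[(II)] If $c=\E g(u)$, then $\E G=\frac K{K-1}C$ and $\Var(G)\le 2Kd(d+2)^2\ell^2/(K-1)^2$.
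\end{itemize}
\end{lemma}

\remarkhead See Appx.~\ref{appx:pairs} for the proof. Identity \eqref{eq:pairs} is the classical representation of a sample covariance as a U-statistic \citep{h48}. Disjoint pairs give independent terms $Z_{jk}$, and averaging over all ways of pairing the queries can only lower the variance.

\section{Theoretical Analysis}
\label{sec:analysis}

We first establish the target bound under independent noise (Sec.~\ref{sec:indep}) and then describe what changes under shared noise (Sec.~\ref{sec:shared}).

\subsection{Independent Noise}
\label{sec:indep}

\begin{theorem}[Bias-Variance Bound]\label{thm:main}
Suppose Assump.~\ref{as:lip} and~\ref{as:var} hold and the noise is independent. For either baseline and all $d\ge1$, $K\ge2$ and $\mu>0$,
\begin{equation}\label{eq:main}
\MSE\le\frac{Kd(d+2)}{(K-1)^2\mu^4}\Bigl(\sigma_\xi^2+(2d+5)L_0^2\mu^2\Bigr)+L_2^2\mu^2d .
\end{equation}
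In particular, \eqref{eq:target} holds.
\end{theorem}

\remarkhead See Appx.~\ref{appx:main} for the proof. The coefficient $4d+8$ in \eqref{eq:target} becomes $2d+5$. The proof also shows that $\E\widehat H=\nabla^2F_\mu(\theta)$ for the averaged baseline, which is Thm.~4.6 of \citet{zovh}.

\subsection{Shared Noise}
\label{sec:shared}

\begin{theorem}[Bounds for Shared Noise]\label{thm:shared}
Suppose Assump.~\ref{as:lip} and~\ref{as:var} hold and the noise is shared.
\begin{itemize}
\item[(I)] For the averaged baseline, $\E\widehat H=\nabla^2F_\mu(\theta)$ and
\[
\MSE\le\Bigl(1+\frac{2d(d+2)^2}{K-1}\Bigr)\frac{L_0^2}{\mu^2}+L_2^2\mu^2d .
\]
In particular, \eqref{eq:target} holds whenever $K-1\le2d(d+2)^2$.
\item[(II)] For the population baseline, \eqref{eq:main} holds with $\sigma_\xi^2$ replaced by $\bigl(1+\frac{K-1}{d+2}\bigr)\sigma_\xi^2$.
\end{itemize}
\end{theorem}

\remarkhead See Appx.~\ref{appx:shared} for the proof. Part (I) covers the regime $K\ll d$ for which ZoVH was designed. Neither the restriction in (I) nor the factor in (II) can be removed:

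\begin{proposition}[Counterexamples for Shared Noise]\label{prop:counter}
Let the noise be shared. For every $d\ge1$, each of the following occurs for some $\theta$, $\mu$ and $f$ satisfying Assump.~\ref{as:lip} and~\ref{as:var}.
\begin{itemize}
\item[(I)] With the averaged baseline, \eqref{eq:target} fails for all $K\ge64d(d+2)^2$.
\item[(II)] With the population baseline, Thm.~\ref{thm:shared}(II) holds with equality and \eqref{eq:target} fails, for all $K\ge2$.
\end{itemize}
\end{proposition}

\remarkhead See Appx.~\ref{appx:counter} for the proof. For the averaged baseline with shared noise, \eqref{eq:target} is thus valid up to batch sizes of order $d^3$ and, in general, no further.

\section{Conclusion}

Pairing the queries reduces the bias-variance bound for ZoVH to one Gaussian integral and the variance of an independent sum. Under independent noise this proves the bound in full, with a better constant. Under shared noise it shows how the statement has to be amended. We make no claim about the query reuse, inverse Hessian or convergence results of \citet{zovh}, which involve further arguments.

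\appendix

\section{Related Works}
\label{appx:related}

\paragraph{Derivative-Free Hessian Approximation.}
Hessian estimators based on Stein's identity were developed by \citet{bg} and \citet{zhu}. \citet{lei} prove the underlying representation formulas assuming only a Lipschitz gradient. \citet{ji} compute the contribution of independent noise to the three-point estimator. The estimator \eqref{eq:est} and the bound \eqref{eq:target} are due to \citet{zovh}, whose argument is the only earlier one for \eqref{eq:target} that we know. We keep their standard treatment of the smoothing bias. For ZO gradient estimators, \citet{shuzhu} note that a shared noise sample leaves an error that persists as $K\to\infty$. Prop.~\ref{prop:counter}(I) uses the same effect.

\paragraph{Averaged Baselines and U-Statistics.}
The averaged baseline with normalization $1/(K-1)$ is equivalent to the leave-one-out baseline for score-function estimators \citep[see, e.g.,][]{kool}. Such estimators are known to be U-statistics. \citet{zhou} use this for policy gradients and apply the Hoeffding decomposition. Closest to our setting, the preprint \citet{es} bounds the variance of leave-one-out estimators for evolution strategies by distinguishing the ways in which two pairs can overlap. For isotropic Gaussian sampling, the scale component of that estimator is a multiple of \eqref{eq:pairs}. We replace these covariance computations by the averaging argument of \citet[Sec.~5]{h63}. The tools are therefore classical. What we add is their use to prove \eqref{eq:target}, the control of the population baseline's extra bias, and the results of Sec.~\ref{sec:shared}.

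\section{Proofs}

\subsection{Useful Facts}

Integration by parts in the radial variable gives
\begin{equation}\label{eq:mom}
\E\norm u^{p+2}=(d+p)\,\E\norm u^p\quad(p\ge0),
\qquad\text{so that}\quad\E\norm u^4=d(d+2).
\end{equation}
If $g\in C^2$ has bounded first and second derivatives, two Gaussian integrations by parts give Stein's identity for the matrix $C$ of Lem.~\ref{lem:pairs}:
\begin{equation}\label{eq:stein}
C=\E[g(u)(uu^\top-I_d)]=\E[\nabla g(u)\,u^\top]=\E[\nabla^2g(u)].
\end{equation}
Under Assump.~\ref{as:lip}, $\nabla f$ and $\nabla^2f$ are uniformly bounded. Derivatives therefore pass through the expectations defining $F$ and $F_\mu$, and $F$ inherits the constants $L_0,L_1,L_2$.

\subsection{Proof of Lem.~\ref{lem:pairs}}
\label{appx:pairs}

\begin{proof}
Both parts rest on the integral
\[
J\triangleq\E\bigl[(g(u)-g(v))^2\norm u^4\bigr]
\overset{(a)}{\le}\ell^2\,\E\bigl[(\norm u^2+d)\norm u^4\bigr]
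\overset{(b)}{=}2d(d+2)^2\ell^2,
\]
where $(a)$ uses the Lipschitz bound and $\E_v\norm{u-v}^2=\norm u^2+d$, and $(b)$ uses \eqref{eq:mom}.

(I) Apply \eqref{eq:pairs} with $g_k=g(u_k)$. Each $Z_{jk}$ has mean $C$, so $\E G=C$. Since $\norm{P_j-P_k}_F^2\le\norm{u_j}^4+\norm{u_k}^4$, we also have $\E\norm{Z_{jk}}_F^2\le J/2$. With $m=\lfloor K/2\rfloor$, the mean
\[
\tfrac1m\bigl(Z_{12}+Z_{34}+\dots+Z_{2m-1,2m}\bigr)
\]
has independent terms, so its variance is at most $J/(2m)\le J/(K-1)$. Averaging this mean over all permutations of $u_1,\dots,u_K$ gives every pair the same weight, and hence gives $G$. By convexity of $\Var$, we get $\Var(G)\le J/(K-1)$.

(II) Here $(K-1)G$ is a sum of $K$ independent copies of $\E_v[(g(u)-g(v))uu^\top]$. This matrix has mean $C$, and its second moment is at most $J$ by Jensen's inequality.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:main}}
\label{appx:main}

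\begin{proof}
Put $g(u)\triangleq\mu^{-2}F(\theta+\mu u)$, which is Lipschitz with constant $\ell=L_0/\mu$ and satisfies $\nabla^2g(u)=\nabla^2F(\theta+\mu u)$. Let $\varepsilon_k\triangleq\mu^{-2}y_k-g(u_k)$. Then
\[
\widehat H=G+S,\qquad S\triangleq\frac1{K-1}\sum_k\varepsilon_kR_k .
\]
For the averaged baseline, $G$ is as in Lem.~\ref{lem:pairs}(I) and $R_k=P_k-\frac1K\sum_jP_j$. For the population baseline, $G$ is as in Lem.~\ref{lem:pairs}(II) and $R_k=P_k$. Given the directions, $S$ has mean zero, so
\begin{equation}\label{eq:split}
\MSE=\E\norm S_F^2+\Var(G)+\norm{\E G-\nabla^2F(\theta)}_F^2 .
\end{equation}

\emph{Variance.} Given the directions, the $\varepsilon_k$ are independent and centered, with variance at most $\sigma_\xi^2/\mu^4$. Centering does not increase a sum of squares, so $\sum_k\norm{R_k}_F^2\le\sum_k\norm{u_k}^4$ for both baselines. Together with Lem.~\ref{lem:pairs}, this gives
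\begin{equation}\label{eq:var}
\E\norm S_F^2\le\frac{Kd(d+2)}{(K-1)^2}\cdot\frac{\sigma_\xi^2}{\mu^4},
\qquad
\Var(G)\le\frac{Kd(d+2)}{(K-1)^2}\cdot(2d+4)\ell^2 .
\end{equation}

\emph{Bias.} Let $r\triangleq\E\norm u\le\sqrt d$. By \eqref{eq:stein}, $C=\E[\nabla^2F(\theta+\mu u)]=\nabla^2F_\mu(\theta)$, and hence
\begin{equation}\label{eq:bias}
\norm{C-\nabla^2F(\theta)}_F\le L_2\mu r .
\end{equation}
For the averaged baseline $\E G=C$, so \eqref{eq:split}--\eqref{eq:bias} prove \eqref{eq:main}.

For the population baseline, $\E G=C+C/(K-1)$, and $\norm C_F\le\ell r$ by \eqref{eq:stein}. By \eqref{eq:mom}, $\Cov(\norm u,\norm u^2)=r$ and $\Var(\norm u^2)=2d$. Cauchy--Schwarz then gives $r^2\le2d(d-r^2)$, that is, $(1+\frac1{2d})r^2\le d$. Therefore
\begin{align*}
\norm{\E G-\nabla^2F(\theta)}_F^2
\le r^2\Bigl(L_2\mu+\frac\ell{K-1}\Bigr)^2
&\overset{(a)}{\le}r^2\Bigl(1+\frac1{2d}\Bigr)\Bigl(L_2^2\mu^2+\frac{2d\ell^2}{(K-1)^2}\Bigr)\\
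&\overset{(b)}{\le}L_2^2\mu^2d+\frac{Kd(d+2)}{(K-1)^2}\,\ell^2,
\end{align*}
where $(a)$ is Cauchy--Schwarz, and $(b)$ uses the bound on $r$ and $2d^2\le Kd(d+2)$. Adding \eqref{eq:var} proves \eqref{eq:main}.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:shared}}
\label{appx:shared}

\begin{proof}
We keep the notation of Appx.~\ref{appx:main}.

(I) Condition on $\xi$ and apply Lem.~\ref{lem:pairs}(I) to the $\ell$-Lipschitz function $g_\xi(u)\triangleq\mu^{-2}f(\theta+\mu u;\xi)$. The conditional variance of $\widehat H$ is at most $2d(d+2)^2\ell^2/(K-1)$. By \eqref{eq:stein}, the conditional mean is $C_\xi\triangleq\E_u[\nabla g_\xi(u)u^\top]$, and $\E C_\xi=C$. The coordinates of $u$ are orthonormal in $L^2$, so Bessel's inequality, applied to each row, gives
\[
\norm{C_\xi}_F^2\le\E_u\norm{\nabla g_\xi(u)}^2\le\ell^2 .
\]
The law of total variance and \eqref{eq:bias} now give the stated bound. If $K-1\le2d(d+2)^2$, its first term is at most $4d(d+2)^2\ell^2/(K-1)$, which is at most the first term of \eqref{eq:target}.

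(II) Identity \eqref{eq:split} still holds, and only the estimate of $\E\norm S_F^2$ changes. Given the directions, $\E_\xi[\varepsilon_j\varepsilon_k]\le\sigma_\xi^2/\mu^4$ by Cauchy--Schwarz. For $j\ne k$, the weight $\langle P_j,P_k\rangle_F$ is nonnegative and has mean $d$. Hence
\begin{equation}\label{eq:sharednoise}
\E\norm S_F^2\le\frac{Kd(d+2)+K(K-1)d}{(K-1)^2}\cdot\frac{\sigma_\xi^2}{\mu^4}
=\frac{Kd(d+2)}{(K-1)^2\mu^4}\Bigl(1+\frac{K-1}{d+2}\Bigr)\sigma_\xi^2,
\end{equation}
as required.
\end{proof}

\subsection{Proof of Prop.~\ref{prop:counter}}
\label{appx:counter}

\begin{proof}
Let $\xi$ be uniform on $\{-1,1\}$. In both examples $F\equiv0$.

(I) Take $f(x;\xi)=\xi\sum_{i=1}^d\cos x_i$, $\theta=0$ and $\mu=1/2$. The assumptions hold with $L_0=\sqrt d$, $L_1=L_2=1$ and $\sigma_\xi=d$, so $V=2d(d+1)$. By Lem.~\ref{lem:pairs}(I) and \eqref{eq:stein},
\[
\E[\widehat H\mid\xi]=\E_u[\nabla^2f(u/2;\xi)]=-\xi e^{-1/8}I_d .
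\]
Jensen's inequality gives $\MSE\ge e^{-1/4}d>3d/4$ for every $K$. If $K\ge64d(d+2)^2$, then $(K-1)^2/K>K-2\ge64d(d+1)(d+2)$. The right side of \eqref{eq:target} is then
\[
\frac{32Kd^2(d+1)(d+2)}{(K-1)^2}+\frac d4<\frac{3d}4 .
\]

(II) Take $f(x;\xi)=\xi$, with $L_0=L_1=L_2=0$ and $\sigma_\xi=1$. Then $G=0$ and $\varepsilon_j\varepsilon_k=\mu^{-4}$ for all $j,k$, so \eqref{eq:sharednoise} is an equality. Thus $\MSE$ equals $1+\frac{K-1}{d+2}$ times the right side of \eqref{eq:target}.
\end{proof}

\section{Additional Discussion}
\label{appx:discussion}

\paragraph{Comparison with the Original Argument.}
\citet{zovh} obtain the mean from a leave-one-out expansion. They bound the weighted moments of $f(\theta+\mu u;\xi)-F_\mu(\theta)$ in a separate lemma, passing through the value $F(\theta)$, and then expand the second moment of the estimator. Here \eqref{eq:pairs} supplies both the mean and the variance. The moment lemma shrinks to the one-line bound on $J$, because two queries are compared directly. This also saves the factor of two lost in passing through $F(\theta)$. Stein's identity, the separation of the noise and the estimate \eqref{eq:bias} are common to both arguments.

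\paragraph{Gaps in the Original Argument.}
The original variance lemma works with $b=F_\mu(\theta)$ and equates the second moment of a sum with the sum of the second moments. The summands are not centered. Under independent noise, the omitted cross terms total $\frac K{K-1}\norm{\nabla^2F_\mu(\theta)}_F^2$, and under shared noise they can be larger. The argument also invokes unbiasedness, which was proved for the averaged baseline, whereas the population baseline gives the mean $\frac K{K-1}\nabla^2F_\mu(\theta)$. The last paragraph of Appx.~\ref{appx:main} is needed only to absorb this extra bias.

\end{document}
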